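# Tight Competitive Ratios for Random-Order Stochastic Virtual Circuit Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study virtual circuit routing on a graph with $m$ edges, where independent requests with random, edge-dependent loads arrive in uniformly random order. Thắng (ISAAC 2019) obtained the competitive ratio $O(\log m/\log\log m)$ for congestion against the best fixed routing, assuming that loads lie in $[0,1]$ and that the optimum is at least 1.

We remove both assumptions, compete against the optimal *adaptive offline* policy, and obtain the ratio $O(\log m/\log\log m)$ for *every symmetric norm* of the edge loads. For the $\ell_p$-norm the ratio is $O(q/\log(1+q))$, where $q=\min\{p,\ln m\}$, with no additive term. The algorithm is deterministic and non-adaptive. For $\ell_p$-norms it runs in polynomial time if the loads of each request are independent across edges or are multiples of one random size. We make no running-time claim for other norms.

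We also prove an unconditional matching lower bound for every $\ell_p$-norm, including congestion. It uses deterministic, edge-dependent loads in $\{0,1\}$, and it holds even for i.i.d. requests from a known distribution.

**Keywords and phrases** Online Algorithms, Congestion Minimization, Random Order, Symmetric Norms

## 1 Introduction

A network must often commit to a route before it knows how much traffic the connection will carry. It then faces two kinds of uncertainty: future requests are unknown, and accepted requests have random loads. We ask how well the network can be balanced when the requests arrive in random order.

**Stochastic Virtual Circuit Routing Problem (SVCR).** We are given a directed graph with $n$ vertices and $m\ge3$ edges. Request $i\in\{1,\dots,k\}$ consists of an origin, a destination and the distribution of a random vector $X_i=(X_{i,e})_e\in\mathbb R^m_+$ with finite mean. The vectors $X_1,\dots,X_k$ are independent, while the coordinates of one vector may be correlated arbitrarily.

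Routing request $i$ on an origin–destination path $P$ adds the vector $X_{i,P}$ to the edge loads, where $X_{i,P}$ equals $X_i$ on $P$ and is zero elsewhere. The goal is to minimize $\mathbb E f(L)$, where $L$ is the final load vector and $f$ is a given *symmetric norm*, that is, a norm invariant under permutations and sign changes of the coordinates. Examples are the congestion $\ell_\infty$, the $\ell_p$-norms, and $\mathrm{Top}_h$, the sum of the $h$ largest loads.

Requests arrive in uniformly random order and are routed irrevocably on arrival. Our algorithms are *non-adaptive*, meaning that they never observe a realized load, and they do not know $k$. The benchmark $\mathrm{OPT}$ is the expected cost of an optimal *adaptive offline* policy. Such a policy knows all requests, routes them in any order, and observes $X_i$ after routing $i$. In particular, $\mathrm{OPT}$ is at most the cost of the best fixed routing.

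Thắng [20] studied SVCR in random order with loads in $[0,1]$, against the best fixed routing. His main theorem bounds the expected $\ell_p$-cost, for a parameter $\kappa>0$, by $2\mathrm e^{2\kappa}\log^{1/4}n$ times that optimum plus
$$O\Big(\frac{\mathrm e^{\kappa}\,p\,(m^{1/p}-1)}{\kappa\log\log n}\Big).$$
For congestion this gives the ratio $O(\log n/\log\log n)$ when the optimum is at least 1. For constant $p$, the additive term is polynomial in $m$. The evidence for tightness in [20] is the conditional hardness of offline routing [8], which concerns only efficient algorithms.

Two later results are closest to ours. Eberle, Gupta, Megow, Moseley and Zhou [9] treat congestion against the adaptive optimum. They obtain $O(\log m/\log\log m)$ offline and $O(\log m)$ online in adversarial order. Chen, Im and Sirri [7] obtain $O(\log m)$ for every symmetric norm, with deterministic load vectors in adversarial order. To our knowledge, no ratio $o(\log m)$ was known for routing under general symmetric norms in random order, even with deterministic loads.

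### 1.1 Our Contribution and Approach

We give a deterministic, non-adaptive algorithm with the following ratios against the adaptive offline optimum (Corollary 8). They require no bound on the loads or on $\mathrm{OPT}$, and they have no additive term.

| Objective | Ratio | Matching lower bound (Theorem 13) |
|---|---|---|
| any symmetric norm | $O(\log m/\log\log m)$ | for congestion |
| $\ell_p$, with $q=\min\{p,\ln m\}$ | $O(q/\log(1+q))$ | for every $p\in[1,\infty]$ |
| $\mathrm{Top}_h$, with $q=1+\ln(m/h)$ | $O(q/\log(1+q))$ | for every $h$ |

Running the algorithm offline on a random order shows that the same bounds hold for the adaptivity gap.

For $\ell_p$-norms and explicitly listed finite distributions, the algorithm runs in polynomial time in two standard cases: loads that are independent across edges, and loads that are multiples of one random size (Theorem 9). For loads in $[0,1]$ with arbitrary correlations, a simpler polynomial-time variant has a guarantee of the same form as in [20]. In particular, it achieves congestion $O(\mathrm{OPT}+\log m)$ (Theorem 10).

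The lower bound needs no complexity assumption, and its instances satisfy both hypotheses of [20]. It separates SVCR from load balancing on unrelated machines, whose random-order ratio is $\Theta(\sqrt{\log m})$. It relies on edge-dependent loads, so it does not cover the special case in which a request loads all edges equally.

The upper bounds come from *pricing rules*. A rule posts prices that sum to at most $A$ on any solution of norm at most 1, and it bounds the norm of the chosen vectors by $R$ plus the prices paid. We show that any such rule gives an $O(A+R)$-competitive algorithm. We then construct rules with $A=\mathrm e^{O(\kappa)}$ and $R=O(\log m/\kappa)$ for all symmetric norms, using mirror descent with a regularizer fitted to the norm. For the lower bound we build a tree of requests with random "holes". An offline solution places the requests inside one another's holes, whereas an online algorithm must act before the relevant holes are drawn.

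Several ingredients come from earlier work:

- The connection between regret and random order is from [1, 12, 18]. Treating two halves of the input separately is from [12, 18], and we use the odd/even form in [20].
- Truncating large loads goes back to [17], and using the routing probabilities of an adaptive policy follows [9].
- The reduction to ordered norms is due to Chakrabarty and Swamy [6]. The rank-by-rank estimate in Lemma 2 is akin to one in [7].
- Trees of polylogarithmic degree with one time window per level appear in the lower bound of Im et al. [14] against the greedy algorithm.

### 1.2 Further Related Works

For deterministic loads in adversarial order, the optimal ratio for congestion is $\Theta(\log m)$ [2]. For symmetric norms, the bound preceding [7] was $O(\log^2m)$ [16]. Offline stochastic load balancing against the best fixed assignment has been studied for makespan [11, 17], for $\ell_p$-norms [11, 19] and for symmetric norms [13].

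For unrelated machines in random order, Im et al. [14] proved the bounds $O(\log m/\log\log m)$ and $\Omega(\sqrt{\log m})$. Cheng, Feldman, Peng and Tang, and also Wang, Xu and Zhang, matched the latter. Ayvazo and Cohen [3] give an account of these results and determine the dependence on the optimum. With known i.i.d. arrivals, the ratio for graph balancing is $\Theta(\log\log m)$ [4]. Theorem 13 shows that neither improvement extends to SVCR.

## 2 Preliminaries

We normalize $f(1,0,\dots,0)=1$, so that $\|x\|_\infty\le f(x)\le\|x\|_1$. A symmetric norm is monotone on $\mathbb R^m_+$. For $w_1\ge\dots\ge w_m\ge0$ with $w_1>0$, the *ordered norm* $\|x\|_w$ of $x\ge0$ is the maximum of $\langle w',x\rangle$ over all permutations $w'$ of $w$.

A *price* is a function $c:\mathbb R^m_+\to\mathbb R_+$. It is *$A$-admissible* for $f$ if, for every finite family of nonnegative vectors $v_j$,
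$$f\Big(\sum_jv_j\Big)\le1\quad\Longrightarrow\quad\sum_jc(v_j)\le A.$$
This forces $c(0)=0$.

An *$(A,R)$-rule* for $f$ is fed, one at a time, the distributions of independent bounded nonnegative random vectors $V_1,V_2,\dots$. Before receiving the $t$-th, it announces an $A$-admissible price $c_t$. For every $T$ it guarantees
$$\mathbb E f\Big(\sum_{t\le T}V_t\Big)\le R+\sum_{t\le T}\mathbb E\,c_t(V_t).\tag{1}$$

A *pathwise* rule is fed the vectors themselves and satisfies (1) without expectations. A pathwise $(A,R)$-rule yields an $(A,R)$-rule: announce $\bar c_t(v)=\mathbb E\,c_t(v)$, where the expectation is over $V_1,\dots,V_{t-1}$. An average of admissible prices is admissible, and independence gives $\mathbb E\,\bar c_t(V_t)=\mathbb E\,c_t(V_t)$.

Throughout, $\kappa\ge1$ is a parameter. The first lemma is an online form of Rosenthal's inequality, whose optimal constant has order $p/\log p$ [15].

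**Lemma 1.** *For $1\le p<\infty$, the $\ell_p$-norm has an $(\mathrm e^\kappa+2,\ 1+p/\kappa)$-rule.*

**Proof.** Let $R=1+p/\kappa$. The rule keeps a vector $u\ge0$, initially zero. With $U=(R^p+\sum_eu_e^p)^{1/p}$ and $z_e=(u_e/U)^{p-1}$, where $0^0=1$, it announces
$$c(v)=\mathrm e^\kappa\langle z,v\rangle+\frac Rp\|v\|_p^p.\tag{2}$$
When fed $V$, it increases each $u_e^p$ by $p\,\mathrm e^\kappa u_e^{p-1}\mathbb EV_e+R^p\,\mathbb EV_e^p$.

The vector $z$ has dual norm at most 1. Moreover, $R/p\le2$ and $\sum_j\|v_j\|_p^p\le\|\sum_jv_j\|_p^p$. Hence $c$ is $(\mathrm e^\kappa+2)$-admissible.

For reals $x,v\ge0$ we have
$$(x+v)^p\le x^p+p\,\mathrm e^\kappa x^{p-1}v+R^pv^p.\tag{3}$$
Indeed, if $v\le\kappa x/p$, then $(x+v)^p-x^p\le p(x+v)^{p-1}v\le p\,\mathrm e^\kappa x^{p-1}v$. Otherwise $x+v\le Rv$.

Let $L$ be the sum of the vectors fed so far. The invariant $\mathbb EL_e^p\le u_e^p$ follows by induction from (3), independence, and Jensen's inequality $\mathbb EL_e^{p-1}\le(\mathbb EL_e^p)^{(p-1)/p}$. Therefore $\mathbb E\|L\|_p\le U$.

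Initially $U=R$. By concavity of $s\mapsto s^{1/p}$, feeding $V$ increases $U$ by at most
$$\frac{\text{increase of }U^p}{pU^{p-1}}=\mathrm e^\kappa\langle z,\mathbb EV\rangle+\frac{R^p}{pU^{p-1}}\,\mathbb E\|V\|_p^p\le\mathbb E\,c(V),$$
where we used $U\ge R$. This proves (1). ◀

**Lemma 2.** *Let $\varepsilon=\frac1m\sum_jw_j$. The norm $\|\cdot\|_w$ has a pathwise $(3\mathrm e^\kappa,\ \kappa^{-1}\ln(w_1/\varepsilon))$-rule. Note that $w_1/\varepsilon\le m$.*

**Proof.** For $a,s\ge\varepsilon$ define
$$H(a)=\max\Big\{w_1,\sum_{j:\,w_j>a}w_j\Big\},\qquad r(s)=\int_\varepsilon^s\frac{s-a}{\kappa\,a\,H(a)}\,da.$$
The derivative $r'(s)=\int_\varepsilon^s\frac{da}{\kappa aH(a)}$ is continuous and increases strictly from $0$ to $\infty$. Let $\rho(z)=\sum_er(z_e)$, and let $D(u,z)=\rho(u)-\rho(z)-\langle\nabla\rho(z),u-z\rangle\ge0$ be its Bregman divergence. Consider the compact convex set
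$$\mathcal Z=\{z\ge\varepsilon\mathbf 1:\ \langle z,x\rangle\le2\|x\|_w\text{ for all }x\ge0\}.$$
Averaging over the permutations of $w$ gives $\varepsilon\|x\|_1\le\|x\|_w$. So $\mathcal Z$ contains $\varepsilon\mathbf 1$ and every permutation of $(\max\{w_j,\varepsilon\})_j$.

The rule runs mirror descent [5] on $\mathcal Z$, starting from $z=\varepsilon\mathbf 1$. For $v\ge0$, define $\tilde z(v)$ by $r'(\tilde z_e(v))=r'(z_e)+v_e$. The announced price is
$$c(v)=\langle\tilde z(v),v\rangle.$$
When fed $v$, the rule replaces $z$ by the minimizer $z^+$ of $D(\cdot,\tilde z(v))$ over $\mathcal Z$.

*The guarantee (1).* Let $u\in\mathcal Z$ and write $\tilde z=\tilde z(v)$. Expanding the definition of $D$ gives
$$\langle u-\tilde z,v\rangle=D(u,z)-D(u,\tilde z)-D(\tilde z,z)\le D(u,z)-D(u,z^+).$$
The inequality uses the standard property $D(u,z^+)\le D(u,\tilde z)$ of Bregman projections. Summing over time yields
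$$\Big\langle u,\sum_tv_t\Big\rangle\le D(u,\varepsilon\mathbf 1)+\sum_tc_t(v_t).$$
Take $u$ to be the permutation of $(\max\{w_j,\varepsilon\})_j$ that is ordered like $\sum_tv_t$. The left side is then at least $\|\sum_tv_t\|_w$, and
$$D(u,\varepsilon\mathbf 1)=\rho(u)=\int_\varepsilon^{w_1}\frac{\sum_j(w_j-a)^+}{\kappa\,a\,H(a)}\,da\le\frac{\ln(w_1/\varepsilon)}\kappa.$$

*Admissibility.* Let $L=\sum_jv_j$ satisfy $\|L\|_w\le1$. Number the edges so that $L_1\ge\dots\ge L_m$, and fix an edge $e$. Then $L_e(w_1+\dots+w_e)\le1$. For $a\ge w_e$ we have $H(a)\le w_1+\dots+w_e$, and hence $1/H(a)\ge L_e$. With $s=\max\{z_e,w_e\}$, this gives
$$r'(\mathrm e^\kappa s)-r'(z_e)\ge\int_s^{\mathrm e^\kappa s}\frac{L_e}{\kappa a}\,da=L_e.$$
Since $v_{j,e}\le L_e$, it follows that $\tilde z_e(v_j)\le\mathrm e^\kappa(z_e+w_e)$ for every $j$. Therefore
$$\sum_jc(v_j)\le\mathrm e^\kappa\big(\langle z,L\rangle+\langle w,L\rangle\big)\le3\mathrm e^\kappa.\qquad◀$$

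The next lemma is a version of a result of Chakrabarty and Swamy [6]. We include a short proof.

**Lemma 3.** *For every symmetric norm $f$, there is a set $\mathcal W$ of $O(m^2)$ weight vectors such that $\max_{w\in\mathcal W}\|x\|_w\le f(x)\le8\max_{w\in\mathcal W}\|x\|_w$ for all $x\ge0$.*

**Proof.** Let $x\ge0$ be nonzero and non-increasing. By duality and symmetry, there is a non-increasing $z\ge0$ with $\langle z,x\rangle=f(x)$ and $\|\cdot\|_z\le f$. In particular $z_1\le1$. We round $z$ down in three steps.

1. Replace $z_j$ by the entry of index $\min\{m,2^{\lceil\log_2j\rceil}\}$, which is at least $z_{2j-1}$. Padding $z$ with zeros, we have $\langle z,x\rangle\le2\sum_jz_{2j-1}x_j$, so this step loses at most a factor 2.
2. Round each positive entry down to a power of two. This loses at most another factor 2.
3. Set entries below $1/(8m)$ to zero. This loses at most $\|x\|_\infty/8\le f(x)/8$.

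The resulting $w$ satisfies $\|\cdot\|_w\le f$ and $\|x\|_w\ge f(x)/8$. It is described by a non-increasing sequence of $\log_2m+O(1)$ terms from a set of $\log_2m+O(1)$ values. There are $O(m^2)$ such sequences. ◀

**Lemma 4.** *Every symmetric norm $f$ has a pathwise $(24\mathrm e^{2\kappa},\ O(\log m/\kappa))$-rule.*

**Proof.** Run the rule of Lemma 2 for each $w\in\mathcal W$. Let $c^w$ be its current price, and put $g^w(v)=\min\{c^w(v),\|v\|_w\}$. We combine these rules by exponential weights [10]. Keep counters $G^w$, initially zero, and let $\pi$ be the probability distribution on $\mathcal W$ with $\pi^w$ proportional to $\exp(\kappa G^w)$. Announce
$$c(v)=\begin{cases}8\mathrm e^\kappa\sum_w\pi^wg^w(v)&\text{if }f(v)\le1,\\ f(v)&\text{otherwise.}\end{cases}$$
A vector $v$ with $f(v)>1$ causes no update. If $f(v)\le1$, then for each $w$ we add $g^w(v)$ to $G^w$, and we feed $v$ to the rule for $w$ only when $c^w(v)\le\|v\|_w$.

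Suppose $f(\sum_jv_j)\le1$. Then every $f(v_j)\le1$, and $\sum_jg^w(v_j)\le3\mathrm e^\kappa$ for every $w$. So $c$ is $24\mathrm e^{2\kappa}$-admissible.

Let $M$ be the sum of the received vectors of norm at most 1. Lemma 2 and the triangle inequality give $\|M\|_w\le\kappa^{-1}\ln m+G^w$. The potential $\Phi=\kappa^{-1}\ln\sum_w\exp(\kappa G^w)$ starts at $\kappa^{-1}\ln|\mathcal W|$ and is at least every $G^w$. When $f(v)\le1$ we have $g^w(v)\le1$, so $\Phi$ grows by at most
$$\frac1\kappa\sum_w\pi^w\big(\mathrm e^{\kappa g^w(v)}-1\big)\le\mathrm e^\kappa\sum_w\pi^wg^w(v)=\frac{c(v)}8.$$
By Lemma 3, $f(M)$ is at most $8\kappa^{-1}\ln(m|\mathcal W|)$ plus the prices of these vectors. Every other vector has a price equal to its norm, so the triangle inequality gives (1). ◀

## 3 An $O(\log m/\log\log m)$-Competitive Algorithm for Symmetric Norms

Fix an $(A,R)$-rule for $f$ with $A\ge1$. To run it *at scale* $\lambda>0$, feed it $V_t/\lambda$ and use the price $\lambda c_t(v/\lambda)$. Then (1) holds with $R\lambda$ in place of $R$. The prices are *admissible at scale $\lambda$*: they sum to at most $A\lambda$ on every family whose sum has norm at most $\lambda$.

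Fix also an adaptive offline policy with final load $L^*$. The analysis applies to every policy, so we may write $\mathrm{OPT}=\mathbb Ef(L^*)$. The event that the policy routes $i$ on $P$ is determined by its coins and by the vectors $X_j$ with $j\ne i$. On that event, the same is true of the load just before $i$ is routed.

**Formulation.** For each $i$ and $P$, fix a decomposition $X_{i,P}=\sum_bX_{i,P,b}$ into independent nonnegative *pieces*, each a function of $X_i$. There is just one piece unless we say otherwise. For a price $c$ at scale $\lambda$, define
$$\hat c(v)=\begin{cases}c(v)&\text{if }f(v)\le\lambda,\\f(v)&\text{otherwise,}\end{cases}\qquad\qquad\chi_c(i,P)=\sum_b\mathbb E\,\hat c(X_{i,P,b}).$$
The next lemma replaces the adaptive policy by a fractional routing that is cheap under all admissible prices.

**Lemma 5.** *If $\lambda\ge2\,\mathrm{OPT}$, then every price $c$ that is admissible at scale $\lambda$ satisfies*
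$$\sum_i\min_P\chi_c(i,P)\le5A\lambda.$$

**Proof.** By Markov's inequality, the event $\mathcal G=\{f(L^*)\le\lambda\}$ has probability at least $1/2$. Let $y_{i,P}$ be the probability that the policy routes $i$ on $P$, conditioned on $\mathcal G$. Then $\sum_Py_{i,P}=1$ for each $i$.

Run the policy, adding the pieces of each routed request one at a time in a fixed order. Call a piece *early* if the load just before it has norm at most $\lambda$. The early pieces form a prefix. All of them except the last sum to a vector of norm at most $\lambda$, so their $\hat c$-values total at most $A\lambda$. The last has $\hat c$-value at most $\max\{A\lambda,f(L^*)\}$. Hence the expected total $\hat c$-value of the early pieces is at most $2A\lambda+\mathrm{OPT}$.

Let $\mathcal E_{i,P,b}$ be the event that $i$ is routed on $P$ and its piece $b$ is early. This event is determined by the coins, the other requests and the preceding pieces of $X_{i,P}$. It is therefore independent of $X_{i,P,b}$. It also contains the event that $i$ is routed on $P$ and $\mathcal G$ holds, so its probability is at least $y_{i,P}/2$. Thus
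$$\frac12\sum_{i,P}y_{i,P}\,\chi_c(i,P)\le\sum_{i,P,b}\mathbb P[\mathcal E_{i,P,b}]\;\mathbb E\,\hat c(X_{i,P,b})\le2A\lambda+\mathrm{OPT}\le\frac52A\lambda.\qquad◀$$

**Algorithm.** An *offer* for request $i$ is a path $P$ together with a split $X_{i,P}=V+Y$, where $V,Y\ge0$ are functions of $X_i$ and $V$ is bounded. Its *charge* is $\mathbb E[c(V)+f(Y)]$. An offer is *good* if its charge is at most $3\min_P\chi_c(i,P)$. With one piece, a good offer always exists: take a minimizing path and $V=X_{i,P}\mathbf 1[f(X_{i,P})\le\lambda]$. The factor 3 is needed only in Section 4.

We run two separate copies of the following procedure, one on the odd arrivals and one on the even arrivals. A copy works in *phases*. Opening a phase at scale $\lambda$ starts a fresh instance of the rule at that scale and sets a counter $B$ to zero. On receiving request $i$, the copy proceeds as follows, breaking ties by a fixed rule.

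1. If some path has $X_{i,P}=0$ almost surely, route $i$ on it and do nothing else.
2. If no phase has been opened yet, open one whose scale is the largest power of two not exceeding $\frac1m\min_P\mathbb E\|X_{i,P}\|_1$.
3. Compute a good offer $(P,V,Y)$ for the current price, and let $\gamma$ be its charge.
4. If $B+\gamma\le120A\lambda$, route $i$ on $P$, feed $V$ to the rule and add $\gamma$ to $B$. Otherwise open a phase at scale $2\lambda$ and return to Step 3.

### Analysis

The state of a copy depends only on the requests it has received, and never on realized loads. Its first scale is at most $\mathrm{OPT}$. This is because the policy chooses the path of $i$ independently of $X_i$, which gives
$$\mathrm{OPT}\ge\min_P\mathbb Ef(X_{i,P})\ge\frac1m\min_P\mathbb E\|X_{i,P}\|_1.$$
If $\mathrm{OPT}=0$, Step 1 handles every request at no cost, so we assume $\mathrm{OPT}>0$. By Lemma 5, every good offer at a scale $\lambda\ge2\,\mathrm{OPT}$ has charge at most $15A\lambda$. Hence the loop in Steps 3 and 4 terminates.

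**Lemma 6.** *Let $\lambda\ge2\,\mathrm{OPT}$. Given that a copy opens a phase at scale $\lambda$, it opens one at scale $2\lambda$ with probability at most $1/4$.*

**Proof.** The copy receives a uniformly random sequence $i_1,\dots,i_{k'}$ of distinct requests, where $k'\le\lceil k/2\rceil$. Condition on the step $\tau$ at which the phase opens and on $i_1,\dots,i_\tau$. Let $\gamma_t$ be the charge of the offer computed for $i_t$ in this phase, whether accepted or not. Put $\gamma_t=0$ if there is no such offer.

We have $\gamma_\tau\le15A\lambda$. For $t>\tau$, the prefix $i_1,\dots,i_{t-1}$ determines whether the phase is still running and, if so, its current price. Given that prefix, $i_t$ is uniform among $k-t+1\ge k'$ requests. Lemma 5 therefore gives
$$\mathbb E[\gamma_t\mid i_1,\dots,i_{t-1}]\le15A\lambda/k'.$$
So $\sum_{t\ge\tau}\gamma_t$ has expectation at most $30A\lambda$. The scale doubles only if this sum exceeds $120A\lambda$, and Markov's inequality completes the proof. ◀

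**Theorem 7.** *If $f$ has an $(A,R)$-rule with $A\ge1$, then the algorithm has expected cost at most $24(R+120A)\,\mathrm{OPT}$ in the random-order setting.*

**Proof.** Consider one copy and fix the arrival order. The phases and offers are then fixed, and the vectors $V$ fed during a phase are independent. By (1) and the triangle inequality, the load added in a phase at scale $\lambda$ has expected norm at most $R\lambda+B\le(R+120A)\lambda$. If $\Lambda$ is the last scale, or zero when no phase is opened, the copy thus costs at most $2(R+120A)\Lambda$.

Let $\lambda^*$ be the power of two in $[2\,\mathrm{OPT},4\,\mathrm{OPT})$. The first scale is below $\lambda^*$, so Lemma 6 gives $\mathbb P[\Lambda\ge2^j\lambda^*]\le4^{-j}$ for all $j\ge1$. Hence
$$\mathbb E\Lambda\le\lambda^*\Big(1+\sum_{j\ge1}2^{j-1}4^{-j}\Big)\le6\,\mathrm{OPT}.$$
Adding the costs of the two copies proves the theorem. ◀

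**Corollary 8.** *Random-order SVCR has a deterministic non-adaptive algorithm whose competitive ratio against the adaptive offline optimum is*

1. *$O(\log m/\log\log m)$ for every symmetric norm;*
2. *$O(q/\log(1+q))$ for the $\ell_p$-norm, where $q=\min\{p,\ln m\}$;*
3. *$O(q/\log(1+q))$ for the $\mathrm{Top}_h$-norm, where $q=1+\ln(m/h)$.*

**Proof.** We apply Theorem 7 three times. For item 1, use Lemma 4 with $\kappa=1+\frac14\ln\ln m$. Then $A=O(\sqrt{\log m})$ and $R=O(\log m/\log\log m)$.

For item 2, note that $\|x\|_p\le\|x\|_q\le\mathrm e\|x\|_p$, so it suffices to treat the $\ell_q$-norm. Lemma 1 with $\kappa=1+\frac12\ln q$ gives $A=O(\sqrt q)$ and $R=O(q/\log(1+q))$.

For item 3, use Lemma 2 with $\kappa=1+\frac12\ln q$, noting that $w_1/\varepsilon=m/h$. ◀

## 4 Polynomial-Time Algorithms for $\ell_p$-Norms

In this section, distributions have finite support and are listed explicitly, and real powers count as arithmetic operations. The price (2) at scale $\lambda$ is additive over the edges:
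$$c(v)=\sum_ec_e(v_e),\qquad c_e(x)=\mathrm e^\kappa z_ex+\frac Rp\lambda^{1-p}x^p.$$
Updating the rule requires only the first and $p$-th moments of each coordinate.

**Theorem 9.** *The algorithm of Corollary 8(2) can be implemented in polynomial time in each of the following cases:*

*(a) the coordinates of each $X_i$ are independent;*

*(b) $X_i=S_ia_i$ for a random scalar $S_i\ge0$ and a known vector $a_i\ge0$.*

Case (b) includes the classical model of a random demand on edges with given capacities.

**Proof.** As before, we may assume $p\le\ln m$. Steps 1 and 2 are shortest-path computations. The number of phases is polynomial, because every phase at a scale of at least $2\,\mathrm{OPT}$ accepts a request. It remains to find good offers.

(a) Let the pieces of $X_{i,P}$ be its individual coordinates. Then $\chi_c(i,P)$ is the length of $P$ under the edge weights
$$\mathbb E\big[c_e(X_{i,e})\mathbf 1[X_{i,e}\le\lambda]+X_{i,e}\mathbf 1[X_{i,e}>\lambda]\big].$$
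Take a shortest path, and let $V$ retain the coordinates of $X_{i,P}$ that are at most $\lambda$. Since $\|Y\|_p\le\|Y\|_1$, the charge is at most $\min_P\chi_c(i,P)$.

(b) Use one piece and drop the index $i$. Let $a_P$ be the restriction of $a$ to $P$; it is nonzero for every path because Step 1 did not apply. For $\tau\in\operatorname{supp}(S)\cup\{0\}$, the split $V=Sa_P\mathbf 1[S\le\tau]$ has charge
$$\sum_{e\in P}\mathbb E\big[c_e(Sa_e)\mathbf 1[S\le\tau]\big]+\mathbb E\big[S\,\mathbf 1[S>\tau]\big]\cdot\|a_P\|_p.\tag{4}$$
For each $P$, some such $\tau$ makes (4) equal to $\chi_c(i,P)$. For every $\theta>0$,
$$\|a_P\|_p\le\theta+\theta^{1-p}\sum_{e\in P}a_e^p,$$
and the right side is at most $3\|a_P\|_p$ when $\|a_P\|_p\le\theta<2\|a_P\|_p$.

Substitute this upper bound into (4). For fixed $\tau$ and $\theta$, minimizing over $P$ is a shortest-path problem. Try every $\tau$ and every power of two $\theta$ between the smallest positive $a_e$ and $2\|a\|_p$. The best result is a good offer. ◀

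For the bounded loads considered in [20], neither phases nor splits are needed. The next bound is a stochastic counterpart of trade-offs in [14, 18].

**Theorem 10.** *Suppose that all $X_{i,e}\in[0,1]$, with arbitrary correlations within a request. For $1\le p<\infty$ and $\kappa\ge1$, there is a polynomial-time non-adaptive algorithm whose expected $\ell_p$-cost in random order is at most*
$$2(\mathrm e^\kappa+2)\,\mathrm{OPT}+2(1+p/\kappa)\,m^{1/p}.$$
*In particular, for $\kappa\le\ln m$, expected congestion $O(\mathrm e^\kappa\,\mathrm{OPT}+\log m/\kappa)$ is achievable.*

**Proof.** Each of the two copies runs the rule of Lemma 1 at the fixed scale $\lambda=m^{1/p}$. It routes $i$ on a shortest path $P$ for the weights $\mathbb E\,c_e(X_{i,e})$ and feeds $X_{i,P}$ to the rule.

For $v\in[0,1]^m$ we have $c(v)\le\mathrm e^\kappa\langle z,v\rangle+2m^{1/p-1}\|v\|_1$. Let $y_{i,P}$ now be the unconditional probability that the offline policy routes $i$ on $P$. Then $\sum_{i,P}y_{i,P}\,\mathbb EX_{i,P}=\mathbb EL^*$. By the inequalities of Hölder and Jensen,
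$$\sum_i\min_P\mathbb E\,c(X_{i,P})\le(\mathrm e^\kappa+2)\|\mathbb EL^*\|_p\le(\mathrm e^\kappa+2)\,\mathrm{OPT}.$$
As in Lemma 6, each of the $k'$ steps of a copy pays at most a $1/k'$ fraction of this amount in expectation. Now apply (1) and add the two copies. For congestion, take $p=\ln m$. ◀

## 5 A Matching Lower Bound

**Construction.** Let $K$ be a sufficiently large integer. Take a complete $K^7$-ary tree of height $K$, with leaves at height 0, and let $N\le2K^{7(K-1)}$ be its number of internal nodes. Partition the children of each internal node into $K^3$ *branches* of $K^4$ consecutive children. Partition these branches into $K$ *blocks* of $K^2$ branches. A leaf *lies in* a branch or block if it is, or descends from, one of the children in it.

The network has an edge $a_\ell\to b_\ell$ for every leaf $\ell$, which we identify with $\ell$. Edges $b_\ell\to a_{\ell+1}$ join the leaves from left to right. Each internal node $u$ has an origin $o_u$ and a destination $d_u$. For every branch of $u$, with first leaf $\ell$ and last leaf $\ell'$, we add the edges $o_u\to a_\ell$ and $b_{\ell'}\to d_u$.

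The network is acyclic and has at most $4K^{7K}$ edges. Every $o_u$–$d_u$ path contains all the leaves of at least one branch of $u$. Conversely, each branch has an $o_u$–$d_u$ path containing exactly its leaves.

A random request is generated as follows.

- Choose an internal node $u$ uniformly. The request is *issued at* $u$ and connects $o_u$ to $d_u$.
- For every internal node $v$ strictly below $u$, choose a block of $v$ uniformly and independently. This block is the request's *hole* at $v$.
- The request has load 1 on each leaf below $u$ that lies in none of its holes, and load 0 on all other edges.

The algorithm sees this deterministic load vector on arrival. The input consists of $k=KN$ independent requests. Note that $k$ and $N$ are $K^{O(K)}$.

**Lemma 11.** *The optimal congestion is always at least 1. It equals 1 with probability $1-o(1)$, and its expectation is at most 2.*

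**Proof.** Every branch of $u$ contains a leaf that avoids all the holes of a given request issued at $u$. This proves the first claim.

Suppose that at most $K^2$ requests are issued at each node. We route the requests from the root downwards, maintaining this invariant: *for every node $u$ reached so far, at most one request issued strictly above $u$ places positive load in the subtree of $u$.*

At an internal node $u$, take the hole at $u$ of that request, or any block if there is no such request. Route the requests issued at $u$ along distinct branches of this block. A child inside the block receives no load from the older request, and it receives load from at most one new request. A child outside the block receives load only from the older request. So the invariant is preserved, and at the leaves it says that the congestion is 1.

A given node receives more than $K^2$ requests with probability at most $\binom{k}{K^2}N^{-K^2}\le(\mathrm e/K)^{K^2}$. The optimum never exceeds $k$, and $kN(\mathrm e/K)^{K^2}=o(1)$. The remaining claims follow. ◀

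**Lemma 12.** *Every online algorithm has congestion at least $K$ with probability at least $1-1/\mathrm e-o(1)$.*

**Proof.** Divide the input into $K$ windows of $N$ consecutive requests. A request in window $t$ is *timely* if it is issued at a node of height $t$. Divide every branch into $K^2$ *groups* of $K^2$ children.

For $2\le t\le K$, call a node of height $t-1$ *heavy* if some leaf below it has load at least $t-1$ at the end of window $t-1$. The leftmost such leaf is its *witness*. We exclude two bad events.

The first is that some group of internal nodes receives no timely request. By a union bound, its probability is at most $N(1-K^2/N)^N\le N\mathrm e^{-K^2}=o(1)$.

The second is that, for some timely request in a window $t\ge2$, some branch of its node contains at least $K^2$ heavy children, yet the request has load 0 on all their witnesses. The witnesses are determined by the earlier windows and the algorithm's coins, so they are independent of this request. A given witness avoids the request's holes with probability $(1-1/K)^{t-1}\ge1/\mathrm e$. Witnesses below distinct children involve disjoint sets of holes, so these events are independent. The second bad event therefore has probability at most $kK^3(1-1/\mathrm e)^{K^2}=o(1)$.

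Assume that neither bad event occurs. We prove by induction on $t$ that, after a timely request of window $t$ is routed, some leaf below its node has load at least $t$.

For $t=1$, the request has no holes, so any path loads a leaf. Let $t\ge2$. Every group at height $t-1$ received a timely request, so by induction it contains a heavy node. Thus every branch of the current request's node has at least $K^2$ heavy children, and the request has load 1 on some witness in every branch. Its path contains a whole branch, so it raises some witness to load at least $t$.

Finally, the root receives a request in window $K$ with probability $1-(1-1/N)^N\ge1-1/\mathrm e$. ◀

**Theorem 13.** *Every randomized online algorithm for random-order SVCR has competitive ratio $\Omega(q/\log(1+q))$, where $q=\min\{p,\ln m\}$ for the $\ell_p$-norm and $q=1+\ln(m/h)$ for the $\mathrm{Top}_h$-norm. In particular, the ratio for congestion is $\Omega(\log m/\log\log m)$.*

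*These bounds hold on acyclic graphs with deterministic edge-dependent loads in $\{0,1\}$. They also hold, relative to the expected optimum, when a known number of requests are drawn i.i.d. from a known distribution.*

**Proof.** By Lemmas 11 and 12, the i.i.d. instance has expected optimal congestion at most 2. Moreover, with probability at least $1/2$, the optimum is 1 while the algorithm has congestion at least $K$. This gives the ratio $K/4$ for i.i.d. arrivals.

Given the multiset of requests, their order is uniform. Hence there is a fixed multiset with optimum 1 on which the algorithm has expected congestion at least $K/2$ in random order.

The theorem is trivial for bounded $q$, so assume that $q$ is large. For $\ell_p$, take the largest $K$ with $4K^{7K}\le\mathrm e^q$ and pad the graph with unused edges. Then $K=\Omega(q/\log q)$. At most $\mathrm e^q$ edges carry load, so $\|L\|_\infty\le\|L\|_p\le\mathrm e\|L\|_\infty$ for every routing.

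For $\mathrm{Top}_h$, take the largest $K$ with $4K^{7K}\le m/h$. Replace every leaf edge by a path of $h$ edges carrying the same loads, and pad as before. The objective then equals $h$ times the congestion. ◀

## 6 Conclusion

We have determined the random-order competitive ratio of SVCR, up to constant factors, for congestion and for all $\ell_p$- and $\mathrm{Top}_h$-norms. The ratio $O(\log m/\log\log m)$ holds for every symmetric norm, even against an adaptive offline policy. Two questions remain open. Can the bound for general symmetric norms be achieved in polynomial time? And does the unconditional lower bound persist when each request has a deterministic demand that is the same on all edges?

## References

1. S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. *SODA*, 2015.
2. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.
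3. O. Ayvazo and I. R. Cohen. Tight bounds for online load balancing in random order and under unknown i.i.d. arrivals. arXiv:2612.50517.
4. N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159.
5. A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.*, 31(3), 2003.
6. D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.
7. Q. Chen, S. Im, and S. Sirri. Online load balancing under symmetric norms. arXiv:2612.37579.
8. J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. *STOC*, 2007.
9. F. Eberle, A. Gupta, N. Megow, B. Moseley, and R. Zhou. Configuration balancing for stochastic requests. *IPCO*, 2023.
10. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1), 1997.
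11. A. Gupta, A. Kumar, V. Nagarajan, and X. Shen. Stochastic load balancing on unrelated machines. *SODA*, 2018.
12. A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 41(4), 2016.
13. S. Ibrahimpur and C. Swamy. Approximation algorithms for stochastic minimum-norm combinatorial optimization. *FOCS*, 2020.
14. S. Im, R. Kumar, S. Li, A. Petety, and M. Purohit. Online load and graph balancing for random order inputs. arXiv:2405.07949.
15. W. B. Johnson, G. Schechtman, and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.*, 13(1), 1985.
16. T. Kesselheim, M. Molinaro, and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. *SODA*, 2023.
17. J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Comput.*, 30(1), 2000.
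18. M. Molinaro. Online and random-order load balancing simultaneously. *SODA*, 2017.
19. M. Molinaro. Stochastic $\ell_p$ load balancing and moment problems via the L-function method. *SODA*, 2019.
20. Nguyễn Kim Thắng. A competitive algorithm for random-order stochastic virtual circuit routing. *ISAAC*, 2019.
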